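# Two-layer Generalization Analysis for Ranking Using Information Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the generalization ability of pairwise ranking when queries are sampled first and documents are then sampled for each query. The two-layer bound of Chen, Liu and Ma evaluates the complexity of the ranking model at the number of queries, so it never improves on having one document pair per query. We prove, under the same complexity assumption, a bound at the effective sample size $N\asymp\sum_i\min\{m_i,1/\eta\}$. Here $m_i$ is the number of documents of query $i$, and $\eta\le1$ is the strong data processing constant from a query to a document pair. The bound has explicit constants and one logarithmic factor, which involves the mutual information between the two layers. The proof repeatedly reselects the worst ranking function from an artificial sample, halving its dependence on the training queries each time. We show that the order of the logarithmic factor is optimal for general classes. For VC classes the factor disappears from the leading term, which then matches a lower bound for all learning algorithms.

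## 1 Introduction

A training set for learning to rank in information retrieval (IR) is built in two stages. One draws $n$ queries, and then draws and labels $m_i$ documents for the $i$-th of them. A pairwise algorithm minimizes a loss averaged over the document pairs within each query. Documents that share a query are dependent, so a basic question is how many independent examples such a training set is worth.

Earlier analyses give two extreme answers. Document-level bounds count every document, but assume that the query has no effect on it. Query-level bounds allow any effect, but count only the queries. Chen, Liu and Ma [6] modeled both stages and bounded the error by a query term plus a document term. Their query term is a full query-level bound. Their theorem therefore cannot show that further documents make up for a shortage of queries.

We fill the range between the two answers by measuring how much information passes from a query to its documents. The difficulty is that a bound on Rademacher averages concerns independent samples. The standard reduction to independent samples treats each query as one example, which loses the gain we are looking for. We instead apply the Rademacher bound to a sequence of artificial samples, each of which can be much larger than the number of queries.

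Our findings are as follows. (i) A query is worth about $\min\{m_i,1/\eta\}$ independent pairs, for every bounded loss class, up to a logarithmic factor in the error. (ii) The order of that factor cannot be reduced in general, and no algorithm has a larger effective sample size in the worst case. (iii) Labeling about $1/\eta$ documents per query maximizes the effective sample size up to a constant, whatever the budget and the hypothesis space.

## 2 Related Work

### 2.1 Pairwise Learning to Rank

A labeled document is $z=(x,y)$, with features $x$ and relevance $y$. A ranking function $f\in\mathcal F$ incurs a loss $l(w;f)$ on a pair $w=(z,z')$. Two examples are the 0-1 loss $\mathbf 1\{(y-y')(f(x)-f(x'))<0\}$ and the hinge loss $(1-\mathrm{sgn}(y-y')(f(x)-f(x')))_+$.

We write $\mathcal G=l\circ\mathcal F$ for the loss class and $Pg=\int g\,dP$. Throughout, $m_i\ge2$ and $k_i=\lfloor m_i/2\rfloor$. To avoid measurability questions, spaces are standard Borel and $\mathcal G$ is countable.

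### 2.2 Document-level and Query-level Generalization Analysis

Bounds for independent documents were obtained in [1, 8], and bounds for independent queries in [14, 19]. Tewari and Chaudhuri [19] showed that, for several losses, query-level bounds need not deteriorate as document lists grow. The sample size in their bounds is still $n$.

### 2.3 Generalization Analysis with Two Layers

Let the loss be bounded by $M$, and let $D(k)$ bound its expected Rademacher average on $k$ independent pairs from any distribution. The error bound in Theorem 1 of [6] is

$$D(n)+\sqrt{\frac{2M^2\log(4/\delta)}{n}}+\frac1n\sum_{i=1}^nD(k_i)+\sqrt{\sum_{i=1}^n\frac{2M^2\log(4/\delta)}{m_in^2}}.\tag{1}$$

Similar decompositions are used in meta-learning [4] and federated learning [11, 20], where the outer sample size is the number of tasks or clients. For strongly convex regression losses with covariates independent of the group, Li [15] removes the model complexity from the outer term. Uniform convergence is also known under Dobrushin-type conditions on the joint law of the whole sample [9, 22]. For a single mean, the effective size of a clustered sample is given by Kish's design effect [13]. We know of no earlier counterpart of that formula for arbitrary classes under the assumption of [6].

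Several of our tools are borrowed. Strong data processing constants go back to Ahlswede and Gács [2]. Controlling selection bias by mutual information is due to [17, 21], and was combined with chaining in [3]. Conditioning on the bad event follows Marton [16]. Jain and Zhang [12] describe a function by a sample from a conditional distribution and pay for that sample in mutual information. What we add is to iterate such a description against a contraction inequality. The standard inequalities that we use by name can be found in [5].

## 3 Two-Layer Generalization Analysis

### 3.1 Information Contraction in Two-Layer Sampling

The queries $Q=(q_1,\dots,q_n)$ are i.i.d. with law $\mu$. Given $Q$, all documents are independent, and $z^i_1,\dots,z^i_{m_i}$ follow a law determined by $q_i$. Let $P_q$ be the law of a pair of independent documents for query $q$. Put $P_\nu=\int P_q\,d\nu(q)$ and $P=P_\mu$.

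**Definition 1.** *A number $\eta\in(0,1]$ is a contraction coefficient if*
$$\mathrm{KL}(P_\nu\|P)\le\eta\,\mathrm{KL}(\nu\|\mu)\quad\text{for every query law }\nu.$$
*The mutual information between the layers is $I=\int\mathrm{KL}(P_q\|P)\,d\mu(q)$.*

By data processing, $\eta=1$ is always valid. If a labeled document is stored in $b$ bits, then $I\le2b\log2$. Here are two models in which $\eta$ is small although $I$ may be large.

*Additive query effects.* Let $q\in\mathbb R^d$ have a $\tau^{-2}$-strongly log-concave law. Let each document be a fixed, arbitrary function of $q+\sigma\xi$, with a fresh standard Gaussian vector $\xi$. The mean of two such noisy vectors is sufficient for $q$. Adding Gaussian noise of variance $t$ contracts divergence from $\mu$ by the factor $(1+t/\tau^2)^{-1}$ [7, proof of Theorem 3]. Hence $\eta=2\tau^2/(2\tau^2+\sigma^2)$ is valid in every dimension.

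*Candidate pools.* Let a query consist of $s\ge2$ i.i.d. candidates, from which documents are drawn uniformly with replacement. Shearer's inequality states that if $\mu$ is a product measure and a random set $H$ contains each coordinate with probability at most $p$, then the marginals on $H$ satisfy
$$\mathbf E_H\,\mathrm{KL}(\nu_H\|\mu_H)\le p\,\mathrm{KL}(\nu\|\mu).\tag{2}$$
Together with convexity of KL, this shows that $\eta=2/s$ is valid.

### 3.2 Effective Sample Sizes

The expected risk is $R(f)=Pl(\cdot;f)$. For fixed weights $\alpha_i\ge0$ with sum one, the empirical risk is
$$\hat R(f)=\sum_{i=1}^n\frac{\alpha_i}{m_i(m_i-1)}\sum_{j\ne j'}l(z^i_j,z^i_{j'};f).$$
Uniform weights give the empirical risk of [6].

**Definition 2.** *The effective sizes of the query layer, the document layer and the whole sample are*
$$N_1=\frac1{\eta\max_i\alpha_i},\qquad N_2=\Big(\sum_i\frac{\alpha_i^2}{k_i}\Big)^{-1},\qquad N=\sum_i\min\{k_i,1/\eta\}.$$

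For uniform weights, $N_1=n/\eta$, and $N_2$ is $n$ times the harmonic mean of the $k_i$. The weights $\alpha_i^*=\min\{k_i,1/\eta\}/N$ give $N_1,N_2\ge N\ge n$. They are uniform when all $m_i$ are equal.

## 4 Main Theoretical Result

We use the same complexity measure as [6].

**Definition 3.** *The Rademacher average (RA) of $\mathcal G$ on $w_1,\dots,w_k$ is $\mathbf E_\sigma\sup_{g\in\mathcal G}|\frac2k\sum_j\sigma_jg(w_j)|$, where the $\sigma_j$ are independent uniform signs.*

**Theorem 1.** *Assume that $0\le l\le M$, and that the expected RA on $k$ i.i.d. pairs from any distribution is at most $D(k)$. Set $D(0)=M$ and let $\delta\in(0,1)$. For each choice of $\varepsilon$ below, with probability at least $1-\delta$,*
$$R(f)\le\hat R(f)+\varepsilon\qquad\text{for all }f\in\mathcal F.$$

*(a) If $I<\infty$, then with $\Lambda=\lceil\log_2(1+N_1I/\delta)\rceil$,*
$$\varepsilon=\Lambda\,D(\lfloor N_1/2\rfloor)+M\sqrt{\frac{\log(2e/\delta)}{N_1}}+\sqrt6\,D(\lfloor N_2\rfloor)+M\sqrt{\frac{\log(2/\delta)}{N_2}}.$$

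*(b) Suppose that, for some $V\ge1$, every distribution and every $u\in(0,1]$, the class $\mathcal G$ has an $L_1$ cover of radius $uM$ and size at most $(2/u)^V$. Then, with a universal constant $C$,*
$$\varepsilon=CM\left(\sqrt{\frac{V+\log(2/\delta)}{\min\{N_1,N_2\}}}+\frac V{N_1}\log\Big(2+\frac I\delta\Big)\right).$$

*(c) For uniform weights, whatever $\eta$ and $I$ are, $\varepsilon=D(n)+M\sqrt{\log(1/\delta)/(2n)}$.*

**Remark:** Parts (a) and (b) are the new results. With uniform weights and $m_i=m$, they raise the sample sizes in (1) from $n$ to order $n/\eta$, and from $m$ to order $nm$. Part (c) is a standard query-level argument. We include it so that the best of the three bounds is always strictly below (1).

The condition in (b) holds with $V=O(d)$ when $\mathcal G$ has VC dimension or pseudo-dimension $d\ge1$ [10]. All proofs also apply to $-\mathcal G$, so empirical risk minimization (ERM) has excess risk at most $2\varepsilon$ with probability at least $1-2\delta$.

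The next theorem shows that both $N$ and $\Lambda$ have the right order.

**Theorem 2.** *(a) Fix $d\ge2$, $\eta\in(0,1]$ and $m_1,\dots,m_n$. Let $\mathcal F$ consist of all strict rankings of $d$ feature values, with the 0-1 loss. For every algorithm that maps the labeled documents to some $\hat f\in\mathcal F$, there is a distribution with contraction coefficient $\eta$ and $I\le2\log(2d)$ under which, with probability at least $1/32$,*
$$R(\hat f)-\min_{f\in\mathcal F}R(f)\ge\tfrac1{448}\min\{1,\sqrt{d/N}\}.$$

*(b) Fix $n$ and $\delta$. For every large integer $T$ there is a ranking problem with the hinge loss, $M=2$ and uniform weights, such that*
$$N_1\asymp N_2\asymp T^4,\qquad\Lambda=O(T),\qquad D(\lfloor N_1/2\rfloor)+D(\lfloor N_2\rfloor)=O(1/T),$$
*and $\sup_f(R(f)-\hat R(f))\ge1/4$ with probability tending to one as $T\to\infty$. The implied constants depend only on $n$ and $\delta$.*

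By (b), the factor $\Lambda$ in Theorem 1(a) cannot be replaced by $o(\Lambda)$, or by any power of $\log N_1$.

### 4.1 Proof of Theorem 1

Let $\bar P_Q=\sum_i\alpha_iP_{q_i}$ and $g=l(\cdot;f)$. Following [6], we split the error into a query-layer part and a document-layer part:
$$R(f)-\hat R(f)=(P-\bar P_Q)g+\big(\bar P_Qg-\hat R(f)\big).$$
Sections 4.1.1 and 4.1.2 bound the two parts, and Section 4.1.3 combines them. We write $L=\log(2/\delta)$, and $\mathrm{MI}$ for mutual information.

#### 4.1.1 Query-Layer Error Bounds

**Theorem 3.** *If $I<\infty$, then with probability at least $1-\delta/2$,*
$$\sup_{g\in\mathcal G}(P-\bar P_Q)g\le\Lambda D(\lfloor N_1/2\rfloor)+M\sqrt{(1+L)/N_1}.\tag{3}$$
*Under the condition of Theorem 1(b), the right side may be replaced by*
$$CM\Big(\sqrt{(V+L)/N_1}+(V/N_1)\log(2+I/\delta)\Big).\tag{4}$$

*Proof.* By continuity of probability along increasing subclasses, we may take $\mathcal G$ finite. Let $\mathcal E$ be the event that the supremum exceeds the claimed bound, and suppose that its probability exceeds $\delta/2$. From now on $Q$ has law $\pi=\mu^n(\cdot\mid\mathcal E)$, so $d\pi/d\mu^n\le2/\delta$ and $\mathrm{KL}(\pi\|\mu^n)\le L$. We reach a contradiction by showing that the expected supremum under $\pi$ is at most the claimed bound.

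First, we bound how far side information can move the pair distribution. For any law $\lambda$ of $Q$, with marginals $\lambda_i$, convexity and Definition 1 give
$$\mathrm{KL}\Big(\int\bar P_Q\,d\lambda\,\Big\|\,P\Big)\le\eta\sum_i\alpha_i\mathrm{KL}(\lambda_i\|\mu)\le\frac{\mathrm{KL}(\lambda\|\mu^n)}{N_1}.\tag{5}$$
The last step uses $\sum_i\mathrm{KL}(\lambda_i\|\mu)\le\mathrm{KL}(\lambda\|\mu^n)$.

For a finite-valued variable $Y$ coupled with $Q$, define
$$P^Y=\mathbf E[\bar P_Q\mid Y],\qquad A(Y)=\mathbf E\,\mathrm{KL}(P^Y\|P).$$
Then
$$A(Y)\le\frac{2I}\delta\qquad\text{and}\qquad A(Y)\le\frac{\mathrm{MI}(Q;Y)+L}{N_1}.\tag{6}$$
The first inequality follows from convexity and $d\pi/d\mu^n\le2/\delta$. For the second, apply (5) to the conditional law $\pi_{Q|Y}$ and use the identity $\mathbf E\,\mathrm{KL}(\pi_{Q|Y}\|\mu^n)=\mathrm{MI}(Q;Y)+\mathrm{KL}(\pi\|\mu^n)$.

For a random element $G$ of $\mathcal G$ coupled with $Q$, put
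$$\Gamma(G)=\mathbf E(P-\bar P_Q)G=\mathbf E(P-P^G)G.$$
Pinsker's and Jensen's inequalities give
$$\Gamma(G)\le M\sqrt{A(G)/2}.\tag{7}$$

Second, we replace $G$ by a function that depends less on the queries and has almost as large an error. Let $k=\lfloor N_1/2\rfloor$, and assume for now that $k\ge1$. Given $(Q,G)$, draw $W=(w_1,\dots,w_k)$ i.i.d. from $P^G$, and let $\hat P_W$ be its empirical measure. Let $G'$ maximize $(P-\hat P_W)g$ over $\mathcal G$, with ties broken by a fixed rule. Then
$$\begin{aligned}\Gamma(G)=\mathbf E(P-\hat P_W)G&\le\mathbf E(P-\hat P_W)G'\\&=\mathbf E(P-P^G)G'+\mathbf E(P^G-\hat P_W)G'\\&\le\Gamma(G')+D(k).\end{aligned}\tag{8}$$
In the second line, the first term equals $\Gamma(G')$ because $Q$ and $G'$ are independent given $G$. The second term is at most $D(k)$ by symmetrization, applied conditionally on $G$.

Since $Q\to G\to W\to G'$ is a Markov chain,
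$$\mathrm{MI}(Q;G')\le\mathrm{MI}(G;W)\le\mathbf E\,\mathrm{KL}\big((P^G)^{\otimes k}\|P^{\otimes k}\big)=kA(G).$$
By (6), it follows that
$$A(G')\le\tfrac12A(G)+L/N_1.\tag{9}$$

Third, we iterate. Start from a maximizer $G$ of $(P-\bar P_Q)g$, so that $\Gamma(G)$ is the expected supremum. After $\Lambda$ replacements, (6) and (9) show that the resulting function $G^*$ satisfies
$$A(G^*)\le2^{-\Lambda}\frac{2I}\delta+\frac{2L}{N_1}\le\frac{2(1+L)}{N_1}.$$
By (7) and (8), $\Gamma(G)\le\Lambda D(k)+M\sqrt{(1+L)/N_1}$, which proves (3). If $k=0$, then either $\Lambda\ge1$ and (3) is trivial, or $\Lambda=0$ and no replacement is needed.

Finally, we prove (4) by chaining. We may assume that $M=1$ and $N_1\ge V+L$. Suppose that a function $h$ is determined by $Y$, with $|h|\le1$ and $P|h|\le2e^{-\ell}$. For $0<t\le\ell/2$, the variational formula for KL gives
$$t(P-P^Y)h\le\mathrm{KL}(P^Y\|P)+P(e^{-th}-1+th)\le\mathrm{KL}(P^Y\|P)+t^2e^{-\ell/2}.$$
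Take expectations and choose $t=\min\{\ell/2,\sqrt{A(Y)}e^{\ell/4}\}$, or let $t\downarrow0$ if $A(Y)=0$. This yields
$$\mathbf E(P-\bar P_Q)h\le2\sqrt{A(Y)}\,e^{-\ell/4}+2A(Y)/\ell.\tag{10}$$

Let $\ell_j=2^j$. Fix an $L_1(P)$ cover of radius $e^{-\ell_j}$ by at most $e^{2V\ell_j}$ functions with values in $[0,1]$. Let $G_j$ be its nearest element to the maximizer $G$. Put $a=2I/\delta$, and let $J$ be the least integer with $\ell_J\ge(1+a)\sqrt{N_1/V}$. Write
$$G=G_0+\sum_{j=0}^{J-1}(G_{j+1}-G_j)+(G-G_J).$$
We bound the contribution of each part to $\Gamma(G)$.

- By (6) and Pinsker's inequality, $G_0$ contributes at most $\sqrt{(2V+L)/(2N_1)}$.
- For the $j$-th increment, use (10) with $Y=(G_j,G_{j+1})$ and $\ell=\ell_j$. By (6), $A(Y)\le(6V\ell_j+L)/N_1$. The increments therefore contribute at most $C\sqrt{(V+L)/N_1}+(12VJ+4L)/N_1$ in total.
- For the remainder, use (10) with $Y=G$, $\ell=\ell_J$ and $A(G)\le a$. It contributes at most $(8\sqrt a+2a)/\ell_J\le6\sqrt{V/N_1}$.

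Since $J\le1+\log_2(1+a)+\frac12\log_2(N_1/V)$ and $(V/N_1)\log(N_1/V)\le\sqrt{V/N_1}$, the sum is bounded by (4). ∎

#### 4.1.2 Document-Layer Error Bound

In [6] the supremum is taken separately for each query. We keep all queries inside one supremum, which requires a bound for weighted Rademacher sums.

**Theorem 4.** *Given $Q$, with probability at least $1-\delta/2$,*
$$\sup_{f\in\mathcal F}\big(\bar P_Ql(\cdot;f)-\hat R(f)\big)\le\sqrt6\,D(\lfloor N_2\rfloor)+M\sqrt{L/N_2}.$$

*Proof.* First, changing one document of query $i$ changes the supremum by at most $2M\alpha_i/m_i$. The squares of these bounds, summed over all documents, total at most $2M^2/N_2$. By McDiarmid's inequality, it remains to bound the expected supremum by $\sqrt6D(k)$, where $k=\lfloor N_2\rfloor$.

Second, as in [6, 8], write the pair average for query $i$ as an average, over permutations, of means over $k_i$ disjoint pairs. Jensen's inequality and symmetrization bound the expected supremum by
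$$2\,\mathbf E\sup_g\Big|\sum_j\sigma_ja_jg(w_j)\Big|.\tag{11}$$
Here $j$ runs over the disjoint pairs of all queries, and a pair of query $i$ has weight $a_j=\alpha_i/k_i$. Thus $\sum_ja_j=1$ and $\sum_ja_j^2=1/N_2$.

Third, fix the pairs $w_j$. Draw $k$ independent indices with probabilities $p_j=(a_j+N_2a_j^2)/2$, and give each draw an independent sign. Let $Z_j$ be the sum of the signs given to index $j$, and put $\lambda_j=kp_j$. Then $\mathbf EZ_j^2=\lambda_j$ and $\mathbf EZ_j^4\le\lambda_j+3\lambda_j^2$. Hölder's inequality gives $\mathbf E|Z_j|\ge\lambda_j/\sqrt{1+3\lambda_j}$, and this bound increases with $\lambda_j$.

With $x=ka_j$, we have $\lambda_j\ge x(1+x)/2$ and $1+\frac32x(1+x)\le\frac32(1+x)^2$. Hence $\mathbf E|Z_j|\ge ka_j/\sqrt6$. The vector $(Z_j)$ has the same law as $(\sigma_j|Z_j|)$. By Jensen's inequality and the contraction principle,
$$D(k)\ge\frac2k\mathbf E\sup_g\Big|\sum_jZ_jg(w_j)\Big|\ge\frac2{\sqrt6}\mathbf E_\sigma\sup_g\Big|\sum_j\sigma_ja_jg(w_j)\Big|.$$
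So (11) is at most $\sqrt6D(k)$. ∎

#### 4.1.3 Combining the Bounds

Part (a) follows from (3), Theorem 4 and a union bound. Under the condition of (b), Dudley's entropy bound allows $D(k)=CM\sqrt{V/k}$. Part (b) then follows from (4) and Theorem 4.

For (c), choose one ordered pair of distinct document indices at random from each query. The resulting $n$ pairs are i.i.d. with law $P$. Given the training set, the expectation of their mean loss is $\hat R(f)$. Jensen's inequality and symmetrization give $\mathbf E\sup_f(R(f)-\hat R(f))\le D(n)$. Replacing a query and all its documents changes the supremum by at most $M/n$, so McDiarmid's inequality completes the proof. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Lower Bound for All Algorithms

We apply Assouad's method to the pool model, with $s=\lceil2/\eta\rceil$. Let $\gamma=\frac1{14}\min\{1,\sqrt{d/N}\}$ and $b\in\{-1,1\}^d$. A candidate has a uniform feature $x\in\{1,\dots,d\}$ and a binary label with mean $\frac12+\gamma b_x$. There are $2d$ possible documents, so $I\le2\log(2d)$. The labeled documents can be simulated from $\sum_i\min\{m_i,s\}\le3N$ independent candidates.

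Call $\{x,x'\}$ misordered if $b_x=-1$, $b_{x'}=1$ and $f(x)>f(x')$. Two draws from a pool use the same candidate with probability $1/s$, and then the loss is zero. Otherwise they are independent. Since $(\frac12+\gamma)^2-(\frac12-\gamma)^2=2\gamma$, the excess risk of $f$ is
$$\Big(1-\frac1s\Big)\frac{4\gamma}{d^2}\cdot\#\{\text{misordered pairs}\}.$$
In particular, it is at most $\gamma$.

Take $b$ uniform and fix $x\ne x'$. Condition on the other coordinates and on the event $b_x\ne b_{x'}$, which has probability $1/2$. The divergence between the two possible data laws is at most $3N\cdot\frac2d\cdot16\gamma^2<\frac12$. By Pinsker's inequality, any test between them errs with probability at least $1/4$.

Thus $\hat f$ misorders each pair with probability at least $1/8$. For some $b$, the expected excess risk is then at least $\frac{2\gamma}{d^2}\binom d2\frac18\ge\gamma/16$. As the excess risk never exceeds $\gamma$, it is at least $\gamma/32$ with probability at least $1/32$. This proves (a). ∎

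#### 4.2.2 Necessity of the Logarithmic Factor

We build a query with $T$ levels. Each level distributes the earlier ones among the documents by secret sharing, in the spirit of [18]. The level-$t$ parts of two documents say nothing about earlier levels, which keeps $\eta$ small. The level-$t$ parts of many documents determine the earlier levels, which keeps the RA small. Constants below may depend on $n$ and $\delta$.

*Construction.* Let $s\in[T^4,2T^4)$ be a power of two. Put $m_i=s$ and $\rho_j=\max\{4,s2^{-j}\}$ for $j\ge0$. Call $1,\dots,s$ vertices, and identify the three-element sets $\omega$ of vertices with distinct elements of the field $\mathbb F$ of size $s^3$. Let
$$b_1=1,\qquad b_t=6\sum_{v<t}8^{t-v}b_v\quad(t\ge2),$$
so that $b_t\le56^t$. A query is a uniformly random array $q=(r_1,\dots,r_T)$, where $r_t$ has one block $r_{t,\omega}\in(\mathbb F^{b_t})^2$ for each triple $\omega$.

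For $v<t$, write $r_v$, padded with zeros, as the coefficients of $6\cdot8^{t-v}b_v$ polynomials of degree less than $\binom{\rho_{t-v}}3$. There is room, because $r_v$ has $2b_v\binom s3$ entries and $\binom\rho3\ge\rho^3/16$ for $\rho\ge4$. Let $c_{t,\omega}\in\mathbb F^{b_t}$ list the values at $\omega$ of all these polynomials, over all $v<t$. Put $c_{1,\omega}=0$.

If $r_{t,\omega}=(\xi,\xi')$, give the three vertices of $\omega$, in increasing order, the shares $\xi$, $\xi'$ and $c_{t,\omega}-\xi-\xi'$. Let $S_t(q,a)$ be the list of level-$t$ shares of vertex $a$. The shares have two properties.

- **(P1)** Given $r_1,\dots,r_{t-1}$, the level-$t$ shares of any two vertices are jointly uniform.
- **(P2)** For $v<t$, the level-$t$ shares of any $\rho_{t-v}$ distinct vertices determine $r_1,\dots,r_v$, and hence all level-$v$ shares.

For (P2), add the shares of each triple among these vertices and interpolate the polynomials. This also recovers $r_{v'}$ for $v'<v$, because $\rho_{t-v'}\le\rho_{t-v}$.

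With probability $1/2$, a document has a blank feature $\bot$ and label 0. Otherwise it has label 1 and feature $(a,S_1(q,a),\dots,S_T(q,a))$, for a uniform vertex $a$. Say that a feature $x=(a,x_1,\dots,x_T)$ matches $q$ at level $t$ if $x_t=S_t(q,a)$. Let $f_q(x)$ be the fraction of levels at which $x$ matches $q$, and let $f_q(\bot)=0$.

The class $\mathcal F$ consists of the functions $f_Q=\max_{i\le n}f_{q_i}$, over all $n$-tuples $Q$. Scores lie in $[0,1]$, so the hinge loss equals $1-\mathrm{sgn}(y-y')(f(x)-f(x'))$.

*The contraction coefficient.* Condition on the labels and vertices of a pair, which are independent of $q$. Let $H$ be the set of its vertices, and let $X_t$ be their level-$t$ shares. By (P1), $(X_1,\dots,X_T)$ is uniform under $\mu$. Write $\mathsf U$ for a uniform law. Under any query law $\nu$,
$$\begin{aligned}\mathrm{KL}(\nu_{X_1,\dots,X_T}\|\mathsf U)&\le\sum_t\mathbf E_\nu\mathrm{KL}(\nu_{X_t|r_{<t}}\|\mathsf U)\\&\le\sum_t\mathbf E_\nu\mathrm{KL}\big(\nu_{(r_{t,\omega})_{\omega\cap H\ne\emptyset}|r_{<t}}\|\mathsf U\big).\end{aligned}$$
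The first step uses the chain rule and convexity, since $X_{<t}$ is a function of $r_{<t}$. The second uses data processing and (P1).

Each triple meets $H$ with probability at most $3/s$. Averaging over $H$, and then applying (2) and the chain rule, gives $\mathrm{KL}(P_\nu\|P)\le\frac3s\mathrm{KL}(\nu\|\mu)$. We take $\eta=3/s$, so $N_1=ns/3$ and $N_2=ns/2$. Also, $I$ is at most the entropy of $q$, which is $e^{O(T)}$. Hence $\Lambda=O(T)$.

*The Rademacher average.* Fix any $k$ pairs, where $s/7\le k\le ns$. Let $u_{q,v}$ be the indicator vector of the sample features that match $q$ at level $v$. Let $\kappa_v$ be the number of distinct vertices among these features. There are two ways to describe $u_{q,v}$.

1. Give $v$ and one matching feature for each of the $\kappa_v$ vertices. The matching features are exactly those that agree with one of these in vertex and level-$v$ entry.
2. If $\kappa_t\ge\rho_{t-v}$ for some $t>v$, give $v$, $t$ and $\rho_{t-v}$ features with distinct vertices that match at level $t$. This suffices by (P2).

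Let $\mathcal A_j$ consist of the zero vector and all vectors with such a description that uses at most $\rho_j$ features. The sample has at most $2ns$ features, so
$$\log|\mathcal A_j|\le2\log T+\rho_j\log(2ens/\rho_j)=O\big(s(j+1)2^{-j}+\log s\big).$$

For a given $q$, let $p-1$ be the largest level that has a description of the second kind, with $p=1$ if there is none. We claim that $u_{q,v}\in\mathcal A_{|v-p|}$ for every $v$.

- If $v<p$, some $t\ge p$ has $\kappa_t\ge\rho_{t-p+1}\ge\rho_{t-v}$. The second description then uses $\rho_{t-v}\le\rho_{p-v}$ features.
- If $v=p$, the first description uses at most $s=\rho_0$ features.
- If $v>p$, then $\kappa_v<\rho_{v-p}$, because level $p$ has no description of the second kind. The first description applies.

On the sample we can therefore write $f_q=\sum_{j=0}^{T-1}\Delta_{q,j}$, where $T\Delta_{q,j}$ is a sum of two members of $\mathcal A_j$. Put $F_j=\max_i\sum_{j'\ge j}\Delta_{q_i,j'}$ and $F_T=0$. Then $f_Q=\sum_j(F_j-F_{j+1})$, and $0\le F_j-F_{j+1}\le2/T$. As $Q$ varies, the $j$-th increment takes at most $e^{h_j}$ values, where
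$$h_j=2n\sum_{j'=j}^{T-1}\log|\mathcal A_{j'}|=O\big(s(j+1)2^{-j}+T\log s\big).$$
The loss is affine in $f$. Applying Massart's finite-class bound to each increment shows that the RA is at most
$$\frac2{\sqrt k}+\frac4T\sum_{j=0}^{T-1}\sqrt{\frac{2(h_j+\log2)}k}=O\left(\frac1T+\sqrt{\frac{T\log s}s}\right)=O(1/T).$$
For large $T$, both $\lfloor N_1/2\rfloor$ and $\lfloor N_2\rfloor$ lie in the range allowed for $k$. So we may take $D=O(1/T)$ at these two sizes.

*The error.* Let $Q$ be the training queries. By (P1), a fresh relevant document matches a fixed query at a fixed level with probability at most $s^{-3}$. Hence $R(f_Q)\ge1-ns^{-3}$.

On the other hand, $f_Q=1$ on every relevant training document. If query $i$ has $\beta_i$ relevant documents, then
$$\hat R(f_Q)=1-\frac1n\sum_i\frac{2\beta_i(s-\beta_i)}{s(s-1)}.$$
Each $\beta_i$ is binomial with parameters $s$ and $1/2$, so $\hat R(f_Q)\to1/2$ in probability. This proves (b). ∎

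### 4.3 Discussions

(1) Documents can substitute for queries. With $m_i=2\lceil1/\eta\rceil$, the leading term of Theorem 1(b) is $\sqrt{\eta V/n}$, whereas (1) is at least of order $\sqrt{V/n}$. The new bound can thus be small even when $n<V$. Queries can also substitute for documents: by part (c), the $m_i$ need not grow for the error to vanish, although they must grow for (1) to vanish.

(2) The effective size $N$ is minimax optimal. The loss class of Theorem 2(a) has VC dimension at most $d-1$, because a shattered set of pairs must form a forest on the feature values. At any fixed confidence, ERM with the weights $\alpha^*$ therefore has excess risk $O(\sqrt{d/N})$ once $N\ge d\log^2(2+\log d)$. This matches the lower bound, for every $\eta$ and for unequal $m_i$.

(3) Suppose that a label costs one unit, a new query costs $c\ge0$ units, and the budget is $B$. Query $i$ contributes $\min\{k_i,1/\eta\}$ to $N$ at cost $c+m_i$. The depth $m_i=2\lceil1/\eta\rceil$ maximizes this ratio up to a constant. For large $B$ it gives $N\asymp B/(1+c\eta)$.

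For the class in (2), with $d$, $c$ and $\eta$ fixed, the excess risk is then $O(B^{-1/2})$. Optimizing (1) leads instead to $n\asymp\sqrt B$ [6]. Under that allocation, Theorem 2(a) forces a worst-case excess risk of order at least $B^{-1/4}$ on every algorithm.

(4) The gain in the query layer requires a small $\eta$. If a pair reveals some nonconstant attribute of its query exactly, such as a topic, then $\eta=1$. A small number of topics can nevertheless be accommodated.

Suppose there are $K$ topics, that $\eta$ and $I$ are valid bounds within each, and that the weights are uniform. Given their topics, the training queries are independent with laws $\mu_i$. By joint convexity of KL, the proof of Theorem 3 applies with $\bigotimes_i\mu_i$ in place of $\mu^n$ and $\frac1n\sum_iP_{\mu_i}$ in place of $P$. By the Cauchy–Schwarz and McDiarmid inequalities, the topic frequencies are within $\frac12\sqrt{K/n}+\sqrt{\log(1/\delta)/(2n)}$ of the topic law in total variation, with probability at least $1-\delta$. Parts (a) and (b) of Theorem 1 thus hold with probability at least $1-2\delta$ after adding $M$ times this quantity, which does not depend on $\mathcal F$.

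## 5 Conclusions and Discussions

We have proved a two-layer generalization bound whose effective sample size moves from the number of queries to the number of documents as the influence of a query weakens. Its logarithmic factor has the optimal order for general classes, and its leading term is minimax optimal for VC classes. It also gives a labeling depth that does not depend on the budget.

Three questions remain open: i) whether $\Lambda$ can be freed of its dependence on $N_1$ when $I$ is bounded; ii) whether the second term of Theorem 1(b) is needed; and iii) how to estimate $\eta$, or a version of it restricted to the loss class, from retrieval data.
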